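# The price of transitivity in causal discovery: sharp limits on the use of the copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy ratio of Purkayastha and Song orients pairs of variables transitively, and it does so by ignoring their copula. We ask how much a direction rule can use the copula if occasional intransitivity is tolerated. Consider a random trivariate law in which adjacent pairs are drawn independently given their shared marginal, and let $\tau$ be the probability that the three verdicts form a cycle. We prove that every rule is within distance $\sqrt\tau$ of the rules that merely sort marginal distributions. We also determine the exact trade-off and its extremal rules. Given the marginals, the copula supplies at most $(\pi\sqrt2/3)\sqrt\tau$ nats of information about the verdict, and this constant is optimal. At each level of intransitivity, the most informative rule has the form of the entropy ratio with finitely many entropy levels. As an application, we determine the exact asymptotic relation between the number of cyclic triangles of a tournament and its distance from transitivity, sharpening a theorem of Fox and Sudakov.

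## 1. Introduction

Many causal discovery methods examine two variables at a time. When such a method is applied to every pair in a study, it may declare $X\to Y$, $Y\to Z$ and $Z\to X$. Conflicts between conclusions drawn from different subsets of variables are now used to evaluate methods when ground truth is unavailable (Faller et al., 2024; Jahn and Janzing, 2026).

Purkayastha and Song (2022) orient a pair through its directed mutual information ($DMI$), the product of the mutual information ($MI$) and an entropy ratio ($ER$). They point out that $ER$ is transitive. The reason is that $ER$ ranks variables by marginal entropy, so the copula affects the size of the reported asymmetry but never reverses its sign. Methods that examine the dependence itself, such as additive noise methods (Hoyer et al., 2009), carry no such guarantee.

In this paper we ask what lies between these cases. *If a rule may produce a cycle on a fraction $\tau$ of triples, how much can its verdicts depend on the copula?* We answer this for two measures of dependence: the distance to a sorting of the marginals, and the information that the copula carries about the verdict. For example, under the assumptions of Section 2, a rule that cycles on $1\%$ of triples can be reproduced from the marginals alone with error at most $10\%$. The figure $10\%$ cannot be lowered.

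The question is analogous to the quantitative Arrow theorems of Kalai (2002) and Mossel (2012). A qualitative relative is the result of Bikhchandani and Segal (2011) that transitive regret-based preferences reduce to expected utility. The closest mathematical result is due to Fox and Sudakov (2008). They proved that a tournament with $n$ vertices and $N$ cyclic triangles becomes transitive after at most $27\sqrt{nN}$ reversals, and that this order of magnitude is correct. Long (2015) refined their lemma, and related bounds based on score sequences appear in Charon and Hudry (2003) and Iľkovič (2026). We obtain the optimal constant $\sqrt{3/2}$ and the whole extremal curve. To our knowledge, neither was known.

Section 2 sets up the framework, and Section 3 states the main theorems. Section 4 works through examples, Section 5 applies the results to a finite list of verdicts, and Section 6 discusses their scope. All proofs are in the Appendix.

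## 2. Direction rules and the entropy ratio ($ER$)

***The entropy ratio sorts marginals.*** Write $\sigma(t)=1/(1+e^{-t})$. When the entropies are finite, $H(X|Y)-H(Y|X)=H(X)-H(Y)$. Hence, as in the appendix of Purkayastha and Song (2022),

$$ER(X|Y)=\frac{e^{H(X|Y)}}{e^{H(X|Y)}+e^{H(Y|X)}}=\sigma\{H(X)-H(Y)\}.$$

Their contrast $\Delta=MI\cdot\{ER(X|Y)-ER(Y|X)\}$ therefore has the sign of $H(X)-H(Y)$ whenever $MI>0$.

***Rules and ensembles.*** A bivariate law with continuous marginals is a triple $(\mu,\nu,C)$ of two marginals and a copula. A *direction rule* is a measurable function $r$ with values in $[0,1]$ such that

$$r(\mu,\nu,C)+r(\nu,\mu,C^\top)=1,$$

where $C^\top$ is the transposed copula. The rule declares $X\to Y$ with probability $r$ and $Y\to X$ otherwise, using independent coins for different pairs. An undecided verdict is represented by $r=1/2$.

An *ensemble* is a random law of $(X_1,X_2,X_3)$, with continuous marginals $\mu_i$ and pair copulas $C_{ij}$, that satisfies two assumptions.

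- **(A1)** Its distribution is invariant under relabelling the variables, and $\mu_1,\mu_2,\mu_3$ are independent with a common distribution $\Lambda$.
- **(A2)** Given $\mu_1$, the pairs $(\mu_2,C_{12})$ and $(\mu_3,C_{13})$ are independent.

These assumptions play the role of the uniform distribution on ballots in quantitative Arrow theorems. They concern how the law is drawn, and the variables themselves may be strongly dependent. One example is the Gaussian copula with correlations $\langle a_i,a_j\rangle$, where the $a_i$ are independent uniform unit vectors, independent of the marginals.

We call an ensemble *regular* if its marginal and pair copula densities are smooth and bounded away from zero and infinity on their supports, as Purkayastha and Song assume. We call a rule *deterministic* if $r\in\{0,1\}$ almost surely.

***Three summaries of a rule.*** Let $B_{ij}$ be the indicator of the verdict $X_i\to X_j$. The *intransitivity* $\tau$ is the probability that the three verdicts form a cycle.

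A *marginal sorting* is specified by a measurable real function $\Phi$ of a univariate law. It declares $X_1\to X_2$ when $\Phi(\mu_1)>\Phi(\mu_2)$, and tosses a fair coin at ties. Let $e(\Phi)$ be the probability that it disagrees with the rule. We define

$$\delta=\inf_\Phi e(\Phi),\qquad J=MI(B_{12},C_{12}\mid\mu_1,\mu_2).$$

Thus $\delta\le1/2$ is the distance to the marginal sortings, and $J$ is the information that the verdict draws from the copula.

***The kernel of a rule.*** A *kernel* on a probability space is a measurable $W$ with values in $[0,1]$ and $W(x,y)+W(y,x)=1$. The kernel of a rule, and its *score*, are

$$W(x,y)=P(B_{12}=1\mid\mu_1=x,\mu_2=y),\qquad d(x)=\int W(x,y)\,\Lambda(dy).$$

Note that $E(d)=1/2$. An acyclic triple has exactly one variable pointing to both others, and a cyclic triple has none. By (A1) and (A2), the classical count of Kendall and Babington Smith (1940) gives

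$$\tau=1-3E(B_{12}B_{13})=1-3E(d^2)=\tfrac14-3\operatorname{Var}(d).\tag{1}$$

With $h$ denoting binary entropy in nats, we also have

$$e(\Phi)=\iint W(x,y)\big[2\cdot1\{\Phi(x)<\Phi(y)\}+1\{\Phi(x)=\Phi(y)\}\big],\tag{2}$$

$$J=\mathcal H(W)-E\{h(r)\},\qquad \mathcal H(W):=\iint h(W).\tag{3}$$

Formulas (1)–(3) define $\tau(W)$, $\delta(W)$ and $\mathcal H(W)$ for any kernel. The next statement lets us prove sharpness by exhibiting kernels.

**Proposition 1.** *Let $W$ be a Borel kernel on $\mathbb R$, equipped with any probability law. There is a regular ensemble in which $H(X_1)$ has that law, and a deterministic rule whose kernel is $W\{H(X_1),H(X_2)\}$.*

## 3. Sharp bounds for $\delta$ and $J$

***Distance to a marginal sorting.*** For $0<w\le1$, let $m=\lfloor1/w\rfloor$ and put

$$g_j(w)=mw^j+(1-mw)^j,\qquad j=2,3.$$

Both functions increase strictly and continuously from $0$ to $1$. Define $\psi$ and $\Psi$ on $[0,1/2]$ by $\psi(0)=0$ and

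$$\psi\Big(\frac{g_2(w)}2\Big)=\frac{g_3(w)}4,\qquad 
\Psi(\delta)=\begin{cases}3\delta-4\delta^{3/2},&\delta\le1/4,\\ 1/4,&\delta\ge1/4.\end{cases}$$

The function $\psi$ is strictly increasing. By the Cauchy–Schwarz inequality, $\psi(\delta)\ge\delta^2$, with equality at $\delta=1/(2m)$ for every positive integer $m$.

**Theorem 1.** *Every direction rule, in every ensemble, satisfies*

$$\psi(\delta)\le\tau\le\Psi(\delta).\tag{4}$$

*In particular, $\delta\le\sqrt\tau$. The left inequality remains true if the infimum defining $\delta$ is restricted to nondecreasing step functions of the score. Conversely, every pair $(\delta,\tau)$ satisfying (4) is attained by a deterministic rule in a regular ensemble.*

The left inequality is the main assertion. We prove it by comparing $W$ with a kernel that orders distant points with certainty and leaves nearby points undecided, that is, a semiorder in the sense of Luce (1956). The comparison kernel is built from a shortest path problem, and its intransitivity is bounded using the triangle density theorem of Razborov (2008).

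A *tier kernel* divides the space into finitely many ordered tiers. It equals $1/2$ within a tier, and $W(x,y)=1$ when $x$ lies in a higher tier than $y$. These kernels are the limits of the random blow-ups that Linial and Morgenstern (2016) proposed as extremal for a different problem, that of minimizing four-cycles.

**Theorem 2.** *Let $\delta=g_2(w)/2>0$. Then $\tau=\psi(\delta)$ if and only if $W$ is almost everywhere a tier kernel with $m$ tiers of probability $w$ and one of probability $1-mw$ (omitted if zero), in any order.*

***Information drawn from the copula.*** The bound on $J$ also has order $\sqrt\tau$, but tier kernels are no longer optimal.

**Theorem 3.** *Every direction rule, in every ensemble, satisfies*

$$J\le\frac{\pi\sqrt2}{3}\sqrt\tau.$$

*The constant is optimal. It is approached as $\lambda\to\infty$ by deterministic rules with kernel $ER(X_1|X_2)$, in regular ensembles where $H(X_1)$ is uniform on $[0,\lambda]$.*

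The form of the entropy ratio is in fact exactly optimal at every level of intransitivity.

**Theorem 4.** *For each $t\in(0,1/4]$ there is a finitely supported law $\rho$ on $\mathbb R$ with the following property. Among all rules and ensembles with $\tau\le t$, the maximum of $J$ is attained. It is attained exactly when the rule is deterministic and*

$$W(x,y)=\frac{e^{\beta(x)}}{e^{\beta(x)}+e^{\beta(y)}}\quad\text{almost everywhere},$$

*for a statistic $\beta$ such that $\beta(\mu_1)$ has law $\rho$.*

By Proposition 1, we may take $\beta$ to be the marginal entropy, and then $W=ER$. It is known that kernels of this Bradley–Terry form maximize entropy when all scores are prescribed (Joe, 1988; Aldous and Kolesnik, 2018). Here only $\tau$ is prescribed, and the new assertions are the uniqueness and finiteness of the optimal law of $\beta$. The finiteness parallels results of Kenyon et al. (2017) for graphs with constrained star densities.

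**Remark 1.** Without (A2), the inequalities in Theorems 1 and 3 hold with $\tau$ replaced by $\tau+3E\{\operatorname{Cov}(B_{12},B_{13}\mid\mu_1)\}$, since this quantity equals $1-3E(d^2)$. The correction cannot be dropped. If the angles $\theta_i$ in Appendix A.1 are drawn uniformly from $[0,1/4]$, the rule that follows the sign of $\theta_{12}$ never cycles, although $W=1/2$.

## 4. Worked examples

***I: Three ways to modify the entropy ranking.*** We use the deterministic rules of Proposition 1 with the following kernels.

- **(E1) Tiers.** The entropies are divided into $m$ equally likely intervals. The higher interval wins, and the copula decides within an interval.
- **(E2) Margin.** The entropies are uniform on $[0,1]$. The larger entropy wins if the gap exceeds $b\le1/2$, and the copula decides otherwise.
- **(E3) Entropy ratio.** The entropies are uniform on $[0,\lambda]$, and $W=ER$.

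In (E1) and (E2), the kernel equals $1/2$ wherever the copula decides. The last two columns below are limits as $\tau\to0$.

| Rule | $\tau$ | $\delta$ | $J$ | $\delta/\sqrt\tau$ | $J/\sqrt\tau$ |
|---|---|---|---|---|---|
| (E1) | $1/(4m^2)$ | $1/(2m)$ | $(\log2)/m$ | $1$ | $1.386$ |
| (E2) | $\frac32b^2(1-b)$ | $b-b^2/2$ | $(2b-b^2)\log2$ | $0.816$ | $1.132$ |
| (E3) | $\sim\pi^2/(2\lambda^2)$ | $\sim(2\log2)/\lambda$ | $\sim\pi^2/(3\lambda)$ | $0.624$ | $1.481$ |

Rule (E2) is the natural way to supplement an inconclusive entropy comparison. It is optimal for neither measure.

***II: Rules that use only the copula.*** Suppose that a rule is invariant under increasing transformations of each variable, and that $C_{12}$ is independent of $(\mu_1,\mu_2)$. Then $W$ is constant, so $W=1/2$. By (1), exactly one triple in four is cyclic, however the rule is designed.

## 5. Application: ordering a finite list of variables

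The verdicts on all pairs of $n$ variables form a tournament. Let $N$ be its number of cyclic triples, and let $f$ be the least number of verdicts that must be reversed to obtain an ordering. These are the inconsistency measures of Kendall and Babington Smith (1940) and Slater (1961). Approximating $f$ is also the first step in the graphical procedure of Jahn and Janzing (2026). The following result makes no assumption about how the verdicts arose.

**Corollary 1.** *Every tournament satisfies*

$$\psi\Big(\frac{2f}{n^2}+\frac1{2n}\Big)\le\frac{6N}{n^3}+\frac1{4n^2},\qquad\text{and hence}\qquad N\ge\frac f3+\frac{2f^2}{3n}.$$

*An ordering whose number of reversals satisfies these inequalities can be found in $O(n^2)$ arithmetic operations. As $n\to\infty$, the limit points of $(2f/n^2,6N/n^3)$ are exactly the pairs satisfying (4). In particular, $f\le\sqrt{3nN/2}$, and the constant is optimal.*

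For a sense of scale, Purkayastha and Song study $93$ CpG sites, which form $4278$ pairs. Suppose a method oriented all these pairs and left at most $1\%$ of triples cyclic, so that $N\le1297$. Corollary 1 would give an ordering that contradicts at most $402$ verdicts. At this value of $N$, the bound $27\sqrt{nN}$ exceeds the total number of pairs.

## 6. Discussion

The transitivity of the entropy ratio and its indifference to the copula go together. Under (A1) and (A2), a rule must cycle with probability at least $\delta^2$ in order to stay at distance $\delta$ from every marginal sorting. It must cycle with probability at least $9J^2/(2\pi^2)$ in order to draw $J$ nats from the copula.

This matters when a low cycle rate is read as evidence that a method works. By Remark 1, a low rate has two possible sources. Either the method is close to a sorting of marginals, a phenomenon studied for variances by Reisach et al. (2021), or verdicts that share a variable are positively correlated beyond what its marginal explains. A true causal order can produce such correlation, so the two sources should be separated.

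Our results concern consistency between verdicts and do not say whether any verdict is causally correct. They also treat abstentions as coin tosses. The sharp trade-off for rules that may leave pairs unoriented remains open.

## Appendix

### A.1 Proof of Proposition 1

Let $\eta_i$ have the given law. Let $Z$ and $\theta_i$ be uniform on $\mathbb R/\mathbb Z$, and let $\epsilon_i$ have density $1+\cos2\pi x$ there. Take all of these independent, and set

$$X_i=e^{\eta_i}\{(Z+\theta_i+\epsilon_i)\bmod1\}.$$

The ensemble is the conditional law of $(X_1,X_2,X_3)$ given all $\eta_i$ and $\theta_i$. Under this law, $X_i$ is uniform on $[0,e^{\eta_i}]$, so $H(X_i)=\eta_i$. The pair copula densities are

$$c_{ij}(u,v)=1+\tfrac12\cos2\pi(v-u-\theta_{ij}),$$

where $\theta_{ij}\in[-\frac12,\frac12)$ represents $\theta_j-\theta_i$. The angles $\theta_{12}$ and $\theta_{13}$ are uniform, independent of each other, and independent of the $\eta_i$. Thus (A1) and (A2) hold, and the ensemble is regular.

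Put $a=2W(\eta_1,\eta_2)-1$. Let the rule follow the sign of $a$ when $2|\theta_{12}|<|a|$, and the sign of $\theta_{12}$ otherwise, with a positive sign meaning $X_1\to X_2$. On the null event $\theta_{12}\in\{0,-\frac12\}$, and on laws outside this family, put $r=1/2$. Exchanging the variables reverses the verdict. Given the marginals, the probability of $X_1\to X_2$ is

$$|a|\,1\{a>0\}+\tfrac12(1-|a|)=W(\eta_1,\eta_2).\qquad\square$$

### A.2 Proof of Theorem 1

Let $W$ be a kernel on any probability space with measure $\Lambda$. Let $q$ be the quantile function of its score, and define

$$K(s)=\int_0^sq(u)\,du-\frac{s^2}2,\qquad 0\le s\le1.$$

Then $K(0)=K(1)=0$. Call a nonempty open interval $(\Lambda\{d<a\},\Lambda\{d\le a\})$ a *flat*. If $s$ lies in no flat, some set $A_s$ of the form $\{d<a\}$ or $\{d\le a\}$ has measure $s$. Since $\int_{A_s}d=\int_0^sq$ and $\iint_{A_s\times A_s}W=s^2/2$, we get

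$$K(s)=\iint_{A_s\times A_s^c}W\ge0.\tag{5}$$

On a flat, $K''=-1$, and (5) applies at both endpoints. Hence $K\ge0$ everywhere.

Assign to a partition $0=s_0<\dots<s_k=u$ the cost

$$\frac12\sum_{i=1}^k(s_i-s_{i-1})^2+2\sum_{i=1}^{k-1}K(s_i).$$

Let $V(u)$ be the infimum of these costs, with $V(0)=0$. Put $D=V(1)\le1/2$.

**Lemma 1.** *The infimum of $e(\Phi)$ over nondecreasing step functions $\Phi$ of the score is at most $D$.*

*Proof.* Take a partition of $[0,1]$, and suppose that $s_i$ lies in a flat. As $s_i$ moves between its neighbours within the closure of that flat, the cost is affine, because its second derivative is $2+2K''=0$. We can therefore move $s_i$ to an endpoint of the flat, or to a neighbour, without increasing the cost. In the second case we delete the duplicate point, which does not increase the cost because $K\ge0$. After finitely many moves, no $s_i$ lies in a flat.

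The sets $A_{s_i}$ are now nested. Put $\Phi=i$ on $A_{s_i}\setminus A_{s_{i-1}}$. Ties contribute $\frac12\sum(s_i-s_{i-1})^2$ to (2). Every pair with $\Phi(x)<\Phi(y)$ belongs to $A_{s_i}\times A_{s_i}^c$ for some $0<i<k$. By (5), $e(\Phi)$ is at most the cost of the partition. $\square$

**Lemma 2.** *There is a nondecreasing function $p$ on $[0,1)$ with $0\le p(u)\le u$ such that*

$$\int_0^1\{u-p(u)\}\,du=D,\qquad \frac12\int_s^1\{s-p(u)\}_+\,du\le K(s)\quad\text{for all }s.$$

*Proof.* Truncating a partition shows that $V$ is nondecreasing. We claim that

$$V(u)=\inf_{0\le s\le1}\Big\{V(s)+2K(s)+\frac{(u-s)^2}2\Big\}.\tag{6}$$

For $s<u$, the expression in braces is at least $V(u)$, by appending the interval $[s,u]$ to a partition of $[0,s]$. For $s\ge u$, the same follows from monotonicity. Removing the last interval of a partition gives the reverse inequality, and for $u=0$ we take $s=0$.

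By (6), $u^2/2-V(u)$ is a supremum of affine functions with slopes in $[0,1]$. It is therefore convex and Lipschitz. Let $p$ be its right derivative. Then $p$ is nonnegative and nondecreasing, and $V$ has right derivative $u-p(u)\ge0$. Integration gives the first assertion.

Fix $s$. The set $\{u\ge s:p(u)<s\}$ is an interval from $s$ to some $t$, with $t=s$ if the set is empty. By (6),

$$\int_s^1\{s-p(u)\}_+\,du=\int_s^t\{s-p(u)\}\,du=V(t)-V(s)-\frac{(t-s)^2}2\le2K(s).\qquad\square$$

We now define the comparison kernel $W^*$ on $[0,1)$ with Lebesgue measure. Call $v<u$ *tied* if $p(u)<v$. For $v<u$, put $W^*(u,v)=1/2$ if they are tied, and $W^*(u,v)=1$ otherwise. Let $d^*$ be the score of $W^*$. By Lemma 2, two independent uniform points are tied with probability $2D$.

**Lemma 3.** *We have $\tau(W)\ge\tau(W^*)+3\int_0^1(d^*-q)^2$.*

*Proof.* Put $K^*(s)=\int_0^sd^*-s^2/2$. As in (5),

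$$K^*(s)=\iint_{v<s<u}W^*(v,u)\,dv\,du=\frac12\int_s^1\{s-p(u)\}_+\,du\le K(s).$$

Both $K$ and $K^*$ vanish at $0$ and $1$. Equation (1) and integration by parts give

$$\frac{\tau(W)-\tau(W^*)}3=\int(d^*-q)^2+2\int q\,(d^*-q)=\int(d^*-q)^2+2\int(K-K^*)\,dq.$$

The last integral is nonnegative because $q$ is nondecreasing. $\square$

We use the theorem of Razborov (2008) in its standard form for graph limits. *If $U:[0,1]^2\to[0,1]$ is symmetric and measurable, and $\iint U=1-g_2(w)$, then*

$$\iiint U(x,y)U(y,z)U(z,x)\ge1-3g_2(w)+2g_3(w).\tag{7}$$

The right side is the triangle density of the complete multipartite graph with part sizes $w,\dots,w,1-mw$.

Let $P_j$ be the probability that three independent uniform points contain exactly $j$ tied pairs.

**Lemma 4.** *We have $\tau(W^*)\ge\psi(D)+P_2/8$.*

*Proof.* By the count in (1), $\tau(W^*)$ is the probability of a cycle when the pairs of three uniform points are oriented independently according to $W^*$. Let the points be $v<y<u$.

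If $v$ and $u$ are tied, then $p(y)\le p(u)<v$. All three pairs are then tied, and a cycle has probability $1/4$. Otherwise $u\to v$ surely, and a cycle requires $v\to y\to u$. This has probability $1/4$ if both of those pairs are tied, and $0$ if not. Hence

$$\tau(W^*)=\tfrac14(P_2+P_3).\tag{8}$$

Since $\sum P_j=1$ and $\sum jP_j=6D$, we can rewrite (8) as

$$8\tau(W^*)=6D-1+P_0+P_2.$$

If $D=0$, then $P_2=0$ and the lemma is trivial. Otherwise write $2D=g_2(w)$, and apply (7) to the indicator of not being tied. This gives $P_0\ge1-6D+8\psi(D)$, as required. $\square$

***The left inequality.*** Lemmas 3 and 4 give

$$\tau(W)\ge\psi(D)+\frac{P_2}8+3\int(d^*-q)^2.\tag{9}$$

Since $\psi$ is increasing, Lemma 1 yields $\tau\ge\psi(\delta)$, including the version restricted to step functions of the score.

**Remark 2.** The bound $\delta\le\sqrt\tau$ does not need (7). The probability that the first point is tied to both others is at least $(2D)^2$ by Jensen's inequality, so (8) gives $\tau(W^*)\ge D^2$.

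***The right inequality.*** This uses the classical comparison of scores with ranks (see Fulkerson, 1965). By (1) we may assume $\delta<1/4$. Take $\Phi$ with $e(\Phi)=a^2$, where $0\le a\le1/2$.

Break ties in $\Phi$ with an auxiliary uniform variable, and let $R$ be the resulting rank, which is uniform on $[0,1]$. Then

$$E|d-R|\le\iint\big|W(x,y)-1\{R(y)<R(x)\}\big|=a^2.$$

Put $b=\frac12-a$, and let $z$ be $R-\frac12$ clipped to $[-b,b]$. We have

$$(d-\tfrac12)^2\ge2z(d-\tfrac12)-z^2\ge2z(R-\tfrac12)-z^2-2b|d-R|.$$

Here $E\{z(R-\frac12)\}=b/4-b^3/3$ and $E(z^2)=b^2-4b^3/3$. Taking expectations gives $\operatorname{Var}(d)\ge b^2-4b^3/3$. By (1), $\tau\le3a^2-4a^3$. Now let $a^2$ tend to $\delta$.

***Attainment.*** We construct kernels on $[0,1]$ for which $\Phi(u)=u$ is an optimal sorting.

Given disjoint intervals of lengths $\ell_j$, let $W=1/2$ within each interval and $W(u,v)=1\{u>v\}$ elsewhere. Every $\Phi$ satisfies $e(\Phi)\ge\iint\min(W,1-W)$, and here the identity gives equality. Thus

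$$\delta(W)=\tfrac12\sum\ell_j^2,\qquad\tau(W)=\tfrac14\sum\ell_j^3.\tag{10}$$

The lengths $w,\dots,w,1-mw$ attain the lower boundary in (4), and the empty list attains $(0,0)$.

For $0\le a\le1/2$ and $v<u$, let $W_a(u,v)=1\{u-v<1-a\}$. Its score is $u$ clipped to $[a,1-a]$, so $\tau(W_a)=\Psi(a^2)$. The identity has disagreement $a^2$. Since $\Psi$ is strictly increasing on $[0,1/4]$, the right inequality forces $\delta(W_a)=a^2$. Mixtures of $W_{1/2}$ with the constant kernel $1/2$ have $\tau=1/4$ and cover all $\delta\in[1/4,1/2]$.

Finally, fix $\delta$ and mix the two boundary kernels. The identity is optimal for both, and (2) is linear in $W$. Every mixture therefore has the same $\delta$, while $\tau$ moves continuously between $\psi(\delta)$ and $\Psi(\delta)$. Proposition 1 realizes all these kernels. $\square$

### A.3 Proof of Theorem 2

A tier kernel satisfies (10), with $\ell_j$ the probabilities of its tiers. This proves sufficiency.

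Conversely, suppose $\tau(W)=\psi(\delta)$. By (9) and Lemmas 1, 3 and 4, we have $D=\delta$, $P_2=0$, $d^*=q$ almost everywhere, and $\tau(W^*)=\psi(\delta)$.

*The shape of $W^*$.* The case analysis in Lemma 4 gives

$$P_2=6\iint_{p(u)<y<u}\{p(u)-p(y)\}\,dy\,du.$$

By monotonicity, for almost every $u$ with $p(u)<u$, the function $p$ is constant on $(p(u),u]$. Up to a null set, $\{u:p(u)<u\}$ is therefore a countable disjoint union of intervals, on each of which $p$ equals the left endpoint. So $W^*$ is a kernel of the type in (10), with lengths $\ell_j$.

*The lengths.* By Theorem 1, these lengths minimize $\sum\ell_j^3$ subject to $\sum\ell_j\le1$ and $\sum\ell_j^2=2\delta$.

If $\sum\ell_j<1$, replace one length $x$ by the two lengths $\sqrt{x^2-\varepsilon^2}$ and $\varepsilon$. For small $\varepsilon>0$ this is feasible and lowers the sum of cubes. Hence $\sum\ell_j=1$.

Suppose three lengths satisfy $x>y\ge z>0$. For small $\varepsilon>0$, the polynomial $(t-x)(t-y)(t-z)+\varepsilon$ has three positive roots, as its signs at $0$, $y$, $(x+y)/2$ and $x$ show. These roots have the same sum and sum of squares as $x,y,z$, and their sum of cubes is smaller by $3\varepsilon$. This is impossible. So at most one length is smaller than the largest, and the lengths are $w,\dots,w,1-mw$.

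*The kernel $W$.* On each interval, $q=d^*$ equals the midpoint. The level sets $S_j$ of $d$ therefore have probabilities $\ell_j$. Also $K=K^*$ vanishes at the endpoints of the intervals. By (5), $W(x,y)=0$ for almost every pair with $d(x)<d(y)$. Sorting by $d$ thus has disagreement $\frac12\sum\ell_j^2=\delta$.

Suppose $W$ is not almost everywhere $1/2$ on some $S_j\times S_j$. Then $W-1/2$ has nonzero integral over a rectangle $A\times B$ there. By antisymmetry we may take $A$ and $B$ disjoint. Refine the sorting by ordering $A$, $B$ and $S_j\setminus(A\cup B)$ in each of the six possible ways. The six disagreements average to $\delta$. They are not all equal, because interchanging $A$ and $B$ when they are adjacent changes (2). One of them is then below $\delta$, a contradiction. $\square$

### A.4 Proof of Theorem 3

Let $L(t)=\log\{2\cosh(t/2)\}$. Gibbs' inequality gives $h(w)\le L(t)-t(w-\frac12)$, with equality exactly when $w=\sigma(t)$. Let $\beta$ be a square integrable function on the space of the kernel, and let $\beta'$ be an independent copy. Substituting $t=\beta(x)-\beta(y)$ and integrating, we obtain

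$$\mathcal H(W)\le E\,L(\beta-\beta')-2\operatorname{Cov}(\beta,d).\tag{11}$$

Equality holds exactly when $W(x,y)=\sigma\{\beta(x)-\beta(y)\}$ almost everywhere.

Let $G,G'$ be standard Gumbel variables, independent of each other and of $\beta,\beta'$. Each has variance $\pi^2/6$, and $G-G'$ has distribution function $\sigma$. It follows that $E|t+G-G'|=2L(t)$: both sides have derivative $\tanh(t/2)$, and both equal $t+o(1)$ as $t\to\infty$.

Put $S=\beta+G$ and $S'=\beta'+G'$, and let $F_S$ be their distribution function. Then

$$E\,L(\beta-\beta')=\tfrac12E|S-S'|=\int_{\mathbb R}F_S(1-F_S)=\int_0^1(2u-1)F_S^{-1}(u)\,du.\tag{12}$$

By the Cauchy–Schwarz inequality, the last integral is at most $\{\operatorname{Var}(S)/3\}^{1/2}$, as in Plackett (1947). For every $\lambda>0$, this is at most $\operatorname{Var}(S)/\lambda+\lambda/12$.

Take $\beta=\lambda d$, so that $\operatorname{Var}(S)=\lambda^2\operatorname{Var}(d)+\pi^2/6$. By (1), (3) and (11),

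$$J\le\mathcal H(W)\le\frac{\pi^2}{6\lambda}+\lambda\Big\{\frac1{12}-\operatorname{Var}(d)\Big\}=\frac{\pi^2}{6\lambda}+\frac{\lambda\tau}3.$$

Taking the infimum over $\lambda$ proves the inequality.

For sharpness, let $W(u,v)=\sigma\{\lambda(u-v)\}$ on $[0,1]$. This is $ER$ for the entropies $\lambda u$ and $\lambda v$. As $\lambda\to\infty$, monotone convergence gives

$$\lambda\mathcal H(W)=\int_{\mathbb R}\Big(1-\frac{|t|}\lambda\Big)_+h\{\sigma(t)\}\,dt\longrightarrow\int_0^1\frac{h(w)}{w(1-w)}\,dw=\frac{\pi^2}3.$$

For uniform $u$, we have $\operatorname{Cov}\{u,d(u)\}=1/12-M$, where

$$M=\iint_{v<u}(u-v)\,\sigma\{-\lambda(u-v)\}\,dv\,du\le\frac1{\lambda^2}\int_0^\infty\frac{t\,dt}{1+e^t}=\frac{\pi^2}{12\lambda^2}.$$

Since $\operatorname{Var}\{d(u)-u\}\ge0$, we get $\operatorname{Var}(d)\ge1/12-2M$. Hence $\tau\le6M\le\pi^2/(2\lambda^2)$. Together with the upper bound, this shows that $\mathcal H(W)/\sqrt\tau\to\pi\sqrt2/3$. For the deterministic rules of Proposition 1, $J=\mathcal H(W)$. $\square$

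### A.5 Proof of Theorem 4

For $\lambda>0$ and a centred law $\rho$ with finite variance, define

$$F_\lambda(\rho)=E\,L(\beta-\beta')-\frac{\operatorname{Var}(\beta)}\lambda,$$

where $\beta,\beta'$ are independent with law $\rho$.

*A unique maximizer exists.* The point mass at zero has value $\log2$. Since $L(t)\le\log2+|t|/2$, any law with at least this value has variance at most $\lambda^2$. The centred laws with this variance bound form a weakly compact set. On that set, the first term of $F_\lambda$ is continuous by uniform integrability, and the variance is lower semicontinuous. So the maximum $M_\lambda$ is attained.

The map $\rho\mapsto F_S$ is affine. It is injective, because the Gumbel characteristic function $\Gamma(1-i\xi)$ has no real zeros. By (12), the first term of $F_\lambda$ is therefore strictly concave. The variance is affine on centred laws, so the maximizer $\rho_\lambda$ is unique.

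*The corresponding kernels.* For any kernel, (11) with $\beta=\lambda(d-\frac12)$ gives

$$\mathcal H(W)+\lambda\operatorname{Var}(d)\le F_\lambda(\text{law of }\beta)\le M_\lambda.\tag{13}$$

Equality forces $W(x,y)=\sigma\{\beta(x)-\beta(y)\}$ almost everywhere, with $\beta\sim\rho_\lambda$.

Conversely, suppose $W$ has this form for some $\beta\sim\rho_\lambda$. Then equality holds in (11), and so

$$\mathcal H(W)+\lambda\operatorname{Var}(d)=M_\lambda+\lambda\operatorname{Var}(d-\beta/\lambda).$$

Comparison with (13) shows that $W$ attains $M_\lambda$ and that $\beta=\lambda(d-\frac12)$ almost surely.

*The support is finite.* The last identity says that $\rho_\lambda$ is carried by the zeros of

$$b\mapsto b-\lambda\Big\{\int\sigma(b-b')\,\rho_\lambda(db')-\frac12\Big\}.$$

This function is real analytic, because $\sigma$ is bounded and holomorphic on the strip $|\operatorname{Im}z|<\pi/2$. It has no zeros outside $[-\lambda/2,\lambda/2]$, so it has finitely many.

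*Every level of intransitivity occurs.* The kernels attaining (13) have intransitivity

$$t(\lambda)=\frac14-\frac{3\operatorname{Var}(\rho_\lambda)}{\lambda^2}.$$

If $\lambda_k\to\lambda>0$, the laws $\rho_{\lambda_k}$ lie on a common compact interval. Every weak limit point maximizes $F_\lambda$, and hence equals $\rho_\lambda$. Thus $t(\lambda)$ is continuous.

For $\lambda\le4$, the bound $L(x)\le\log2+x^2/8$ shows that $\rho_\lambda$ is the point mass at zero, so $t(\lambda)=1/4$. Applying (13) to the kernel $1\{u>v\}$ gives

$$\frac\lambda{12}\le M_\lambda\le\log2+\lambda\Big\{\frac1{12}-\frac{t(\lambda)}3\Big\}.$$

Hence $t(\lambda)\le3(\log2)/\lambda\to0$, and every $t\in(0,1/4]$ equals $t(\lambda)$ for some $\lambda$.

Fix such a $\lambda$. If $\tau\le t$, then (1), (3) and (13) give

$$J\le\mathcal H(W)\le M_\lambda-\lambda\Big(\frac1{12}-\frac t3\Big).$$

Equality throughout holds exactly for the rules described in the theorem, with $\rho=\rho_\lambda$. Proposition 1 shows that such rules exist. $\square$

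### A.6 Proof of Corollary 1

Regard the tournament as a kernel on $n$ equally likely points, with $W(i,i)=1/2$. An ordering with $f'$ reversals has disagreement $2f'/n^2+1/(2n)$. Breaking the ties of a sorting at random preserves its disagreement on average, so it suffices to consider orderings. Three independently sampled points can form a cycle only if they are all distinct or all equal. Therefore

$$\delta(W)=\frac{2f}{n^2}+\frac1{2n},\qquad\tau(W)=\frac{6N}{n^3}+\frac1{4n^2}.$$

The stated inequalities are $\psi(\delta)\le\tau$ and $\delta^2\le\tau$, which Appendix A.2 proves for every kernel.

For this kernel, all points outside the flats are multiples of $1/n$. By the proof of Lemma 1, a partition of cost $D$ is a shortest path through at most $n+1$ such points, and dynamic programming finds it in $O(n^2)$ operations. Within each resulting block, take the better of an arbitrary ordering and its reverse. The disagreement is then at most $D$, and $\psi(D)\le\tau$ by (9).

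All limit points satisfy (4) by continuity. For the converse, take a kernel $W$ on $[0,1]$ attaining a given pair. Let $W_n$ be its average over the cells of the $n\times n$ grid. Then $W_n\to W$ in $L^1$, and both $\delta$ and $\tau$ are $L^1$-continuous by (1) and (2). Sampling one point from each of the $n$ intervals shows that $W_n$ has the same $\delta$ as the $n$-point kernel formed by its values.

Orient the pairs of $\{1,\dots,n\}$ independently with these probabilities. Apply Hoeffding's inequality, with a union bound over the $n!$ orderings and the $n$ vertices. With probability tending to one, every ordering has a number of reversals within $n^{7/4}$ of its mean, and every out-degree is within $n^{3/4}$ of its mean. Hence $(2f/n^2,6N/n^3)\to(\delta(W),\tau(W))$ in probability. The pairs $(1/(2m),1/(4m^2))$ show that the constant $\sqrt{3/2}$ is optimal. $\square$
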